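# Approximating the Minimum Workforce in the Days On Days Off Scheduling Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personnel scheduling problems are often solved by column generation, which makes it important to know how far the resulting bounds can be from the optimum. We examine the Days On Days Off Scheduling Problem, in which identical workers are scheduled over $D$ days. The lengths of their work periods and off periods are bounded from both sides, and their total numbers of work days and days off are bounded from above. Nießen and Paschmanns proved this problem NP-complete and asked whether the smallest sufficient workforce can be approximated.

We answer this question for daily requests that are bounded only from below. For arbitrary values of the six bounds, we give a polynomial-time algorithm that respects all of them and uses $O(\log\log D)$ times as many workers as the set-covering relaxation. We also construct instances on which every schedule needs $\Omega(\log\log D)$ times the value of this relaxation. Its worst-case integrality gap is therefore $\Theta(\log\log D)$.

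## 1 Introduction

A basic task in personnel scheduling is to cover given daily requests with as few workers as possible. The usual model has one variable for each work plan that a single worker may follow. Its linear relaxation, the set-covering relaxation, is solved by column generation and supplies the lower bound in branch-and-price algorithms.

Some staffing problems round very well. If each plan is a single interval, the relaxation is integral (Veinott & Wagner, 1962), and Bartholdi et al. (1980) handle cyclic intervals by rounding partial sums. Limits on a worker's total time make such problems NP-hard; Fischetti et al. (1992) study approximation algorithms for fixed jobs under such limits. Vehicle routing with a distance bound $D$ raises a similar difficulty. For that problem, Nagarajan and Ravi (2012) obtain the factor $O(\log D)$, and Friggstad and Swamy (2014) obtain $O(\log D/\log\log D)$.

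This paper concerns the Days On Days Off Scheduling Problem (DODOSP) of Brunner et al. (2013), in the form studied by Nießen and Paschmanns (2024). It has four local bounds on the lengths of work periods and off periods, and two global bounds on their totals. Nießen and Paschmanns minimize the workforce in polynomial time when either the local lower bounds or the global bounds are absent. They show that the combination is NP-complete and leave its approximability open. For requests that are bounded only from below, the general theory of covering programs gives the factor $O(\log D)$ (Dobson, 1982). We know of no better published bound.

For such requests, we prove that the worst-case integrality gap of the set-covering relaxation is $\Theta(\log\log D)$ and that the upper bound is attained in polynomial time. All six bounds are part of the input, and none is violated. In particular, the number of work days may be prescribed exactly. The guarantee can also be stated in terms of the local bounds alone, without reference to the horizon.

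Three ingredients come from earlier work. We use the first-in-first-out rearrangement of Nießen and Paschmanns (2024). Measuring paths by their regret, grouping them by geometric scales and cutting them where regret accumulates follow Friggstad and Swamy (2014). The nested request sequences in our lower bound are adapted from the integrality gap of Gupta et al. (2023) for the weighted $k$-server problem.

Section 2 defines the problem and outlines the arguments. Section 3 proves the lower bound. Section 4 gives a rounding procedure for paths, which Section 5 applies to plans with a fixed number of periods. Section 6 treats arbitrary plans and completes the algorithm. Section 7 lists open questions.

## 2 Problem introduction

### 2.1 Formal definition

We identify day $d$ with the interval $(d-1,d]$, so that a period is an interval $(s,t]$ with integer endpoints. Its *kind* $\kappa$ is $w$ (work) or $o$ (off), and $\kappa'$ denotes the other kind. Logarithms have base 2.

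**Definition 1.** A *plan* is a partition of $(0,D]$ into periods of alternating kinds such that, for both $\kappa$, every period of kind $\kappa$ has length in $[l_\kappa,u_\kappa]$ and these periods have total length at most $U_\kappa$. A plan *covers* the days in its work periods. A *family* $F$ is a multiset of plans, and $F(d)$ is the number of its members that cover day $d$.

> **Minimum Workforce DODOSP**
>
> **Input:** A number of days $D$, bounds $l_w,u_w,l_o,u_o,U_w,U_o$, and a nonnegative integer request $r^d$ for each day $d$.
>
> **Task:** Find a smallest family $F$ with $F(d)\ge r^d$ for all $d$.

We write OPT for the optimum and LP for the value of the set-covering relaxation
$$\min\Big\{\sum_P x_P \;:\; \sum_{P\text{ covers }d}x_P\ge r^d\ \text{ for all }d,\quad x\ge0\Big\}.$$
To exclude trivial cases, we assume that $1\le l_\kappa\le u_\kappa\le D$, that the instance is feasible and that some request is positive. Then $\mathrm{LP}\ge1$. We put
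$$R=4+\frac{u_w+u_o}{l_w}\le 2D+4 .$$

*Remark.* If the requests also have upper bounds, no approximation is possible unless P = NP. Set $U_o=D-U_w$ in the reduction of Nießen and Paschmanns (2024, Lemma 7). The exact requests then determine the number of workers, so it is NP-hard to decide whether any number of workers is feasible.

A period of kind $\kappa$ and length $\ell$ has *excess* $\ell-l_\kappa$ and *deficit* $u_\kappa-\ell$. Their sum is $c_\kappa=u_\kappa-l_\kappa$. For a set $Q$ of periods, $e_\kappa(Q)$ and $\bar e_\kappa(Q)$ denote the total excess and the total deficit of its periods of kind $\kappa$. We call these four numbers the *resources* used by $Q$.

### 2.2 Overview of main arguments

A fractional solution with denominator $q$ is a family that covers every request $q$ times. Rounding it amounts to the following operation.

**Definition 2.** A *$q$-thinning* of a family $F$ is a family $F'$ with $F'(d)\ge\lfloor F(d)/q\rfloor$ for all $d$. Its members need not belong to $F$.

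Without global bounds, one can rearrange the plans in first-in-first-out order and keep every $q$-th. With global bounds, the rearranged workers have the right workload only on average. We therefore cut their schedules into pieces and complete each piece to a plan.

This is easy if the periods before and after a piece can be rearranged freely enough. It is difficult for pieces close to the earliest or latest possible position. A plan that comes within $\tau$ days of such a position can afford only about $\tau$ days of backward movement. Plans with different values of $\tau$ thus cannot be mixed freely. There are $O(\log R)$ relevant scales of $\tau$, and we show that the price of combining them is the logarithm of their number.

We repeatedly use three elementary tools.

**Lemma 3.**

1. *(Splitting.)* Suppose that the coverage of each day is divided among at most $C$ parts. After replacing $F$ by $C$ copies of itself, it suffices to thin each part separately.
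2. *(Cutting.)* Consider a sequence of objects with nonnegative costs of total $y$. Deleting at most $y/\varepsilon$ of them leaves at most $1+y/\varepsilon$ runs, each of cost at most $\varepsilon$.
3. *(Marking.)* Among $M$ marked work periods, one can choose at most $M/q$ such that every day lying in $j$ marked periods lies in at least $\lfloor j/q\rfloor$ chosen ones.

*Proof.* For 1, one of the parts now provides at least the original coverage. For 2, repeatedly take a maximal run of cost at most $\varepsilon$ and delete the next object. For 3, weight $1/q$ on every period is a fractional solution of a covering problem with an interval matrix, which is totally unimodular. ∎

Marked periods will always belong to plans, so each chosen period costs one plan.

## 3 Integrality gap

This section proves that the relaxation can be off by an unbounded factor.

**Theorem 4.** There are instances with arbitrarily large $D$, requests in $\{0,1\}$, $l_w=1$ and $u_w=U_o=D$, for which
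$$\mathrm{OPT}\ge\Big(\tfrac1{16}\log\log D-O(1)\Big)\,\mathrm{LP}.$$

Fix an integer $G\ge2$ and put $K=2^G$, $Y=4K^2$ and $M=4^KK^2Y$. There are $K$ *locations* $1,\dots,K$ and $K$ *zones* $z=K+1,\dots,2K$.

For a zone $z$, let $T_g=YM^{z-2^{g-1}}$ for $1\le g\le G$, and let $T_{G+1}=1$. A *phase* of level $g$ belongs to a set $A$ of $2^g$ locations and is defined recursively.

- A phase of level 0 is one request at the location in $A$.
- A phase of level $g\ge1$ consists of $T_g/T_{g+1}$ *rounds*. Each round contains one phase of level $g-1$ for every subset of $A$ of size $2^{g-1}$.

The request sequence of zone $z$ is the phase of level $G$ for the set of all locations. The number of phases of level $g$ in it is at most
$$4^KT_{g+1}\le 4^KYM^{z-2^g}. \tag{1}$$
In particular, it contains at most $M^z$ requests.

Concatenate the sequences in order of decreasing $z$. Let $k$ be the total number of requests and put $B=2M^{2K}\ge k$. If request $j$ lies in zone $z$ at location $x$, its *height* is $y_j=B-M^z-x$. Define
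$$u_o=(k+2)B+k+1,\qquad l_o=u_o-B,\qquad D=(k+1)u_o+k,\qquad U_w=k+B,$$
and $l_w=1$, $u_w=U_o=D$. With $p=u_o+1$, the days $jp+y_j$ have request 1, and all other days have request 0.

**Lemma 5.** Every plan defines a curve of heights that starts and ends at 0, ascends by at most $B$ in total, and passes in order through the heights of the requests that the plan covers. Conversely, let $x_1,\dots,x_k\in[0,B]$ be integers such that the sequence $0,x_1,\dots,x_k$ ascends by at most $B$ in total. Then some plan covers every request $j$ with $x_j=y_j$.

*Proof.* A plan has between $(k+1)u_o-B$ and $(k+1)u_o+k$ days off. By the choice of $u_o$, it has exactly $k+1$ off periods. Between them lie $k$ inner work periods, and there may be one outer work period at each end.

Let the curve descend by the deficit of each off period, ascend by the excess of each inner work period, and ascend by the length of each outer one. The value of $D$ shows that the curve is closed. The value of $U_w$ bounds its ascent by $B$.

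If the $j$-th inner work period leads from height $x$ to height $x'$, it consists of the days $jp+x,\dots,jp+x'$. All heights lie in $[-B,B]$ and $u_o>2B$, so no other period can contain the day $jp+y_j$.

For the converse, realize descents by off periods and ascents by inner work periods, and return to 0 in the last off period. ∎

**Lemma 6.** $\mathrm{LP}\le4K/G$.

*Proof.* For each $c\in\{1,\dots,2K\}$, define a random sequence of heights. It visits the zones $z$ with $1\le z-c<K$. In such a zone, let $g$ satisfy $2^{g-1}\le z-c<2^g$. In each phase of level $g$, the sequence stays at a uniformly random location of that phase. During all other zones its height does not change.

Later zones lie higher, so descents occur only inside zones. Since $z-2^g\le c-1$, inequality (1) bounds their total by $K^2\cdot4^KYM^{c-1}=M^c$. If any zone is visited, the final height is at most $B-M^{c+1}$. The total ascent is therefore at most $B$, and Lemma 5 gives a plan.

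Fix a request and a level $g\in\{1,\dots,G\}$. There are $2^{g-1}$ values of $c$ that use this level in the zone of the request, and each covers it with probability at least $2^{-g}$. Hence the $2K$ random plans cover every request at least $G/2$ times in expectation. Scaling by $2/G$ proves the lemma. ∎

**Lemma 7.** $\mathrm{OPT}\ge K/2$.

*Proof.* Suppose that fewer than $K/2$ plans cover all requests and that each covers at least one. The *class* of a plan is the smallest zone in which it covers a request.

Choose $z$ as the first minimizer over $\{K,\dots,2K\}$ of the number of plans of class at most $z$ minus $(z-K)/2$. This quantity is 0 at $K$ and negative at $2K$. Thus $z>K$, and
$$\text{for every }w\ge1,\text{ fewer than }w/2\text{ plans have their class in }(z-w,z]. \tag{2}$$
In particular, no plan has class $z$. From now on we consider only zone $z$.

A plan of class $c$ reaches height at least $B-M^c-K$ and ascends by at most $B$. It therefore makes at most $M^c+2K$ upward unit steps between the heights of zone $z$, and equally many downward ones. Call it *steady* in a round if the requests that it covers in this round all have the same location. On each level, it fails to be steady in at most $2M^c+4K\le4M^c$ rounds.

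Call a phase of level $g$ *good* if no plan of class at most $z-2^g$ covers a request in it. Let $n_g$ count the good phases of level $g$. All classes exceed $K$, so $n_G=1$.

Consider a round of a good phase of level $g\ge1$ in which all plans of class at most $z-2^{g-1}$ are steady. By (2), these plans cover fewer than $2^{g-1}$ locations in the round. The round therefore contains a good phase of level $g-1$. The number of rounds in which one of these plans is not steady is at most $\frac K2\cdot4M^{z-2^{g-1}}=T_g/(2K)$. Consequently,
$$\frac{n_{g-1}}{T_g}\ge\frac{n_g}{T_{g+1}}-\frac1{2K}.$$
It follows that $n_0>0$. Some request in zone $z$ is then covered by no plan of class at most $z-1$. It is not covered by any other plan either, a contradiction. ∎

*Proof of Theorem 4.* Lemmas 6 and 7 give $\mathrm{OPT}/\mathrm{LP}\ge G/8$. Since $D=O(B^3)$, we have $\log D=O(K^2)$, and hence $G\ge\frac12\log\log D-O(1)$. ∎

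## 4 Thinning paths

The factor $\log\log R$ in our algorithm arises only from the following statement about digraphs.

**Proposition 8.** Let $H$ be an acyclic digraph. Each arc has a nonnegative *load* and a nonnegative *regret*, and each vertex has a *slack* $\sigma(v)\ge1$. Let $L\ge1$ be an integer, and let $\mathcal P$ be a multiset of paths such that every $P\in\mathcal P$ satisfies the following conditions.

1. Its load is at most 32, and its regret is at most $2^L$.
2. Its regret is at most $2\sigma(v)$ for every vertex $v$ on $P$.
3. $\sigma(v)\le4\sigma(u)$ whenever $u$ precedes $v$ on $P$.

For every $q$, one can compute in polynomial time a multiset of $O(|\mathcal P|\log(2L)/q)$ paths with these properties. Each has load at most $1/4$ and regret at most $1/32$ of the slack of its last vertex. A vertex that lies on $n_v$ paths of $\mathcal P$ lies on at least $\lfloor n_v/q\rfloor$ of them.

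The proof labels paths by the scale of their regret. Where too many different labels meet, it merges labels. A path with an increased label must continue along a path with an even larger one. Handing all paths over in this way at once creates only a few new starting points.

*Proof.* Let $\gamma=\lfloor\log L\rfloor+1$. Replace $\mathcal P$ by $32\gamma$ copies of itself, and let $n$ be the resulting number of paths. The numbers $n_v$ keep their original meaning.

*Labels.* Every path starts with the smallest label $a\ge1$ such that its regret is at most $2^a$. We visit the vertices in reverse topological order and may increase the labels of the paths through the current vertex $v$. The labels of such a path before and after this step are its *out-label* and *in-label* at $v$. Thus each arc of a path receives one label.

Call a label $a$ *rare* at $v$ if $2^a\le\sigma(v)$ and fewer than $q$ paths through $v$ have out-label $a$. If fewer than $16\gamma q$ paths through $v$ have rare labels, nothing changes.

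Otherwise we perform a *handover*. Sort these paths by label and form consecutive blocks $B_1,\dots,B_b$ of size $2q$, leaving fewer than $2q$ paths over. Then $b\ge8\gamma$. For $j\le b-2$, all paths in $B_j$ receive the same in-label. Among the integers between the smallest and largest out-label in $B_{j+1}$, it is the unique one divisible by the highest power of 2. It is at least every out-label in $B_j$ and at most every out-label in $B_{j+2}$.

All labels stay in $\{1,\dots,L\}$. Moreover, every label $a$ of a path at a vertex $v$ satisfies
$$2^a\le4\sigma(v). \tag{3}$$
For initial labels this follows from condition 2. A new label satisfies $2^a\le\sigma(v)$ at the vertex where it is assigned, and condition 3 gives (3) at all earlier vertices.

*There are few handovers.* Let $\nu(a)<\gamma$ be the exponent of 2 in $a$. Consider the sum of $\nu$ over the current labels, which lies between 0 and $\gamma n$.

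In a handover, the new label of $B_j$ has at least the $\nu$-value of every out-label in $B_{j+1}$. Since these labels are rare, the inequality is strict for more than $q$ paths of $B_{j+1}$. Summing over $j$, the potential grows by at least
$$q(b-2)-2q\gamma\ge4q\gamma .$$
Hence there are at most $n/(4q)$ handovers.

*Most in-labels are frequent.* Let $n_v\ge q$, and let $n_{v,a}$ count the paths with in-label $a$ at $v$. By (3), at most two labels at $v$ have $2^a>\sigma(v)$. Whether or not a handover took place, at most $16\gamma q+2q\le18\gamma n_v$ paths therefore have an in-label $a$ with $n_{v,a}<q$. At least $14\gamma n_v$ paths remain, and so
$$\sum_a\lfloor n_{v,a}/q\rfloor\ge\frac{14\gamma n_v}{2q}\ge\frac{n_v}q . \tag{4}$$

*Rounding.* Build a digraph with an in-copy and an out-copy of each pair $(v,a)$ that satisfies (3). Join the in-copy of $(v,a)$ to the out-copy of $(v,a')$ whenever $a\le a'$, at cost 0. For each arc $uv$ of $H$, join the out-copy of $(u,a)$ to the in-copy of $(v,a)$. Its cost is the load of $uv$ plus $2^{-a}$ times its regret. Flow may start anywhere at cost 1 per unit and may end anywhere.

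The labelled paths define a flow in this digraph. At a handover, the flow arriving with $B_j$ continues with $B_{j+2}$ for $j\le b-2$. The flow arriving with the last two blocks ends, and $4q$ new units start to supply $B_1$ and $B_2$. At most $2n$ units start in total. The arcs of each original path cost at most 33, since its labels never fall below the initial one.

Divide this flow by $q$. By integrality of minimum-cost flows, there is an integral flow of cost at most $35n/q$ that sends at least $\lfloor n_{v,a}/q\rfloor$ units through the in-copy of each $(v,a)$. Decompose it into paths and project them to $H$. By (4), they visit every vertex often enough.

Cut these paths with $\varepsilon=1/128$ by deleting arcs. This keeps all vertices and gives $O(n/q)$ paths of load at most $1/4$. Labels do not decrease along any of them. If one ends at $v$ with an arc of label $a$, its regret is therefore at most $2^a/128\le\sigma(v)/32$. ∎

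## 5 Plans of one type

The *type* of a plan consists of the kind of its first period and its number $n$ of periods. Throughout this section all plans have one fixed type, and we describe them by their endpoints $0=t_0<\dots<t_n=D$.

A *walk* is any integer sequence $t_0,\dots,t_n$ whose periods satisfy the local bounds of this type. It need not start at 0, end at $D$ or satisfy the global bounds. A *piece* consists of consecutive periods of a walk, together with their indices and positions.

An *item* is a pair $(i,d)$ such that period $i$ is a work period and contains day $d$ in some plan. A walk covers the item if $t_{i-1}<d\le t_i$, and $F(i,d)$ counts the members of $F$ that do so. The item is *confined* if the $i$-th periods of all plans lie in a common interval of length $\Delta=131(u_w+u_o)$.

Our goal is the following result.

**Proposition 9.** Given a family $F$ of one type and an integer $q\ge1$, one can compute in polynomial time a family $F'$ of the same type with $|F'|=O(|F|\log\log R/q)$ such that $F'(i,d)\ge\lfloor F(i,d)/q\rfloor$ for every confined item.

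### 5.1 Extending pieces

All plans have the same total excess $X$. Let $E_\kappa$ and $\bar E_\kappa$ be the largest values of $e_\kappa$ and $\bar e_\kappa$ among plans. A walk from 0 to $D$ is a plan exactly if $e_\kappa\le E_\kappa$ for both kinds. A plan that attains $E_\kappa$ also attains $\bar E_{\kappa'}$.

The *load* of a piece is $\sum_\kappa(e_\kappa/E_\kappa+\bar e_\kappa/\bar E_\kappa)$. Terms with denominator 0 are omitted; none of the walks below uses such a resource.

Let $C_\kappa^{\le i}$ and $C_\kappa^{>i}$ be $c_\kappa$ times the number of periods of kind $\kappa$ with index at most $i$ and greater than $i$, respectively. If period $i$ ends at time $t$, then the first $i$ periods must have a certain total excess $a_i(t)$, namely $t$ minus their minimum lengths. The remaining periods must have total excess $b_i(t)=X-a_i(t)$. Define
$$f_\kappa(i,t)=E_\kappa+C_{\kappa'}^{\le i}-a_i(t),\qquad g_\kappa(i,t)=E_\kappa+C_{\kappa'}^{>i}-b_i(t).$$

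**Lemma 10.** A piece $Q$ with periods $i+1,\dots,j$ is part of a plan if and only if
$$0\le a_i(t_i)\le C_w^{\le i}+C_o^{\le i},\qquad 0\le b_j(t_j)\le C_w^{>j}+C_o^{>j},$$
and, for both kinds $\kappa$,
$$e_\kappa(Q)\le E_\kappa,\qquad\bar e_\kappa(Q)\le\bar E_\kappa,\qquad e_\kappa(Q)\le f_\kappa(i,t_i),\qquad e_\kappa(Q)\le g_\kappa(j,t_j).$$

*Proof.* The first line says that $Q$ extends to a walk from 0 to $D$. The work excesses of these extensions form an interval of integers. It meets the admissible interval $[X-E_o,E_w]$ exactly if, for both $\kappa$, the smallest possible excess of kind $\kappa$ is at most $E_\kappa$. This condition reads
$$\max\{0,\,a_i(t_i)-C_{\kappa'}^{\le i}\}+e_\kappa(Q)+\max\{0,\,b_j(t_j)-C_{\kappa'}^{>j}\}\le E_\kappa .$$
Expanding the maxima gives four inequalities. Three are those stated for $e_\kappa(Q)$. The fourth is $\bar e_{\kappa'}(Q)\le\bar E_{\kappa'}$. ∎

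Define $t^+$ by
$$a_i(t_i^+)=\min\Big\{X,\ \sum_\kappa\min\{C_\kappa^{\le i},E_\kappa\}\Big\}. \tag{5}$$
This is a plan, and every plan satisfies $t_i\le t_i^+$. Its periods of kind $\kappa$ first have length $u_\kappa$ and later length $l_\kappa$, with at most one intermediate length in between. Reversing time gives an earliest plan $t^-$.

The *lag* of a walk at index $i$ is $\delta_i=t_i^+-t_i$. The *rise* and the *fall* of a piece are the total increase and the total decrease of the lag along it.

**Lemma 11.** For every plan there are at most 11 walks such that each of its periods occurs, with the same index and position, in one of them. Each of these walks has nonnegative lags and uses every resource at most twice its maximum. Moreover, its rise or its fall is at most its smallest lag.

*Proof.* Each of the three minima in (5) switches its argument at most once as $i$ grows. This divides the indices into at most four ranges.

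Write $e_\kappa(i)$ for the plan's excess of kind $\kappa$ in its first $i$ periods. On each range, the lag is a sum of nonnegative terms of the forms
$$C_\kappa^{\le i}-e_\kappa(i),\qquad E_\kappa-e_\kappa(i),\qquad X-a_i(t_i).$$
The first is nondecreasing, and the others are nonincreasing. Divide the range at a minimum $\delta^*$ of the lag. The rise before this point and the fall after it are each at most $\delta^*$.

Together with the at most three single periods between the ranges, we obtain at most 11 pieces. Extend each to a walk by keeping its lag constant on both sides. The added periods have the lengths of $t^+$, which gives the bound on the resources. ∎

Let $\ell_{\max}=l_w+\min\{c_w,E_w\}$.

**Lemma 12.** Fix a work index $i$ and an interval of length $\ell_{\max}$. The items $(i,d)$ with $d$ in this interval can be covered by three plans.

*Proof.* The plan $t^-$ covers the items with $d\le t_i^-$, and $t^+$ covers those with $d>t_{i-1}^+$.

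Some plan has an $i$-th period of length $\ell_{\max}$. By Lemma 10, the possible starts of such a period form an interval. If $x$ is its excess, the start $t_{i-1}^+-x$ satisfies all conditions of that lemma that bound the start from above. Hence the latest placement ends after $t_{i-1}^+$. By reversing time, the earliest placement starts before $t_i^-$.

Move the given interval to the nearest possible placement. It still contains all of its days in $(t_i^-,t_{i-1}^+]$. ∎

Put $m_i=(t_i^++t_i^-)/2$. An item $(i,d)$ is *late* if $d\ge m_i$ and *early* if $d-1\le m_{i-1}$.

**Lemma 13.** Let $n\ge4$. Consider a piece of load at most $1/4$ whose rise or fall is at most its smallest lag. The late items that it covers can be covered by four plans.

*Proof.* Let $i$ and $j$ be the first and last periods of the piece that cover a late item. Lemma 12 handles period $i$. We show that the periods $i+1,\dots,j$ form a piece $Q$ that satisfies Lemma 10.

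We have $m_i\le t_i\le t_i^+$ and $m_j\le t_j\le t_j^+$, which gives the first line of that lemma. The bounds involving $E_\kappa$ and $\bar E_\kappa$ follow from the load.

The fall of $Q$ minus its rise is $\delta_i-\delta_j$, so in either case the fall is at most $\delta_i$. Let $Q^+$ consist of the same periods of $t^+$. Then
$$e_\kappa(Q)\le e_\kappa(Q^+)+\delta_i\le f_\kappa(i,t_i^+)+\delta_i=f_\kappa(i,t_i).$$

It remains to check the condition involving $g_\kappa$. We claim that, for every index $s$ and every $t\ge m_s$,
$$g_\kappa(s,t)\ge\tfrac14\min\{E_\kappa,\bar E_{\kappa'}\}. \tag{6}$$
Take a plan that attains $E_\kappa$, and sort its periods of each kind by decreasing length. At its $s$-th endpoint, $g_\kappa$ equals the excess of kind $\kappa$ up to index $s$ plus the deficit of kind $\kappa'$ after index $s$. This is at least $\varphi E_\kappa+\psi\bar E_{\kappa'}$, where $\varphi$ is the fraction of the periods of kind $\kappa$ with index at most $s$, and $\psi$ is the fraction of the periods of kind $\kappa'$ with larger index.

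The kinds alternate and each occurs at least twice, so $\varphi+\psi\ge1/2$. Now $g_\kappa(s,\cdot)$ is affine and increasing. It is nonnegative at $t_s^-$ and at least $\frac12\min\{E_\kappa,\bar E_{\kappa'}\}$ at $t_s^+$. This proves (6).

Finally, $g_\kappa(j,t_j)-g_\kappa(i,t_i)=e_\kappa(Q)-\bar e_{\kappa'}(Q)$. The required inequality $e_\kappa(Q)\le g_\kappa(j,t_j)$ is therefore equivalent to $\bar e_{\kappa'}(Q)\le g_\kappa(i,t_i)$. By (6) and the bound on the load, one of the two holds. ∎

### 5.2 Aligning walks

Proposition 8 reconnects paths at common vertices, whereas walks that cover the same item need not share an endpoint. We first move their endpoints onto a sparse set.

**Lemma 14.** For every integer $\lambda\ge1$ and every walk $t$, one can compute a walk $\tilde t$ with the following properties.

1. $|\tilde t_i-t_i|<3\lambda$, and each period length changes by less than $2\lambda$.
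2. Each $\tilde t_i$ lies in one of four residue classes modulo $\lambda$ that depend only on $i$.
3. Each resource at most doubles, and rise and fall grow by at most $8\lambda$.

*Proof.* Round $t_0$ down to a multiple of $\lambda$, and treat the two kinds separately. Let $z_i$ be the point in the plane whose coordinates are the excess and the deficit of kind $\kappa$ in the first $i$ periods. These points increase coordinatewise, and $z_i$ has coordinate sum $C_\kappa^{\le i}$.

Round every $z_i$ down to the lattice $(\lambda\mathbb Z)^2$ and connect the resulting points by a monotone path along lattice lines. Continue the path indefinitely in the direction of the larger coordinate of $z_n$. Let $\tilde z_i$ be its point with coordinate sum $C_\kappa^{\le i}$. The first coordinates of these points define the new excesses, which respect the local bounds.

The point $\tilde z_i$ dominates the rounded $z_i$ and has the same coordinate sum as $z_i$. Each coordinate therefore changes by less than $\lambda$, which gives property 1. One coordinate of $\tilde z_i$ is a multiple of $\lambda$, so the new excess is congruent to 0 or $C_\kappa^{\le i}$. This gives property 2.

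The smaller coordinate of $z_n$ does not grow, and the larger one at most doubles. For each kind, the rise is the deficit on the initial run where $t^+$ has length $u_\kappa$, plus the contribution of at most one intermediate period. Each of these two terms changes by less than $2\lambda$. The fall is treated in the same way, using the excess on the final run. ∎

### 5.3 Thinning

*Proof of Proposition 9.* We use splitting without further mention whenever the number of parts is bounded by an absolute constant. Marking is applied to each index separately. If $n\le3$, marking all work periods suffices, so let $n\ge4$.

*Preparation.* For every $i$, average the number of work days in the first $i$ periods of $t^+$ and $t^-$, and round down. Do the same for the days off, and round up. This defines a plan whose endpoints are within $1/2$ of the $m_i$. It covers every item that is neither late nor early, and we take $\lfloor|F|/q\rfloor$ copies of it. By reversing time, it remains to treat the late items.

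There is at most one work index at which $t^+$ has a length other than $l_w$ or $u_w$. Marking handles this index.

Replace every plan by its walks from Lemma 11, and discard those that cover no confined item. The others have smallest lag at most $\Delta$. We now make three choices, each of which has a constant number of outcomes.

- Let *regret* mean either rise or fall, and keep the walks whose regret is at most their smallest lag.
- Choose $\ell^+\in\{l_w,u_w\}$, and consider only work indices at which $t^+$ has this length.
- Choose an applicable row of the following table. At the indices under consideration, *select* the work periods of the listed lengths. Only coverage by selected periods is counted.

| Case | Condition | Selected lengths | $\lambda$ |
|---|---|---|---|
| A | $u_w\le40l_w$ | all | $l_w$ |
| B | $u_w>40l_w$ | at least $3\lfloor u_w/10\rfloor$ | $\lfloor u_w/10\rfloor$ |
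| C | $u_w>40l_w$ | less than $3\lfloor u_w/10\rfloor$ | $l_w$ |

Put $\mu=l_w$ in case C with $\ell^+=l_w$, and $\mu=u_w$ otherwise. Then $l_w\le\lambda\le\mu$. Call an item $(i,d)$ *distant* if $d\le t_{i-1}^+-15\mu$.

*Items that are not distant.* Except in case B with $\ell^+=l_w$, we have $\mu\le40\ell^+$. The walks $t^+-j\ell^+$ for $0\le j\le600$ then cover all these items. They have constant nonnegative lag and load at most 4. Cutting and Lemmas 12 and 13 give $O(1)$ plans that cover their late items. We take $\lfloor|F|/q\rfloor$ copies of each.

In the exceptional case, a selected period that covers such an item ends with lag less than $16u_w$ and lowers the lag by at least $u_w/10$. After the first such period, the remaining fall of the walk is at most $32u_w$, by the bound on its regret. Each walk thus contains $O(1)$ such periods. They are periods of the original plans because their length is not $\ell^+$. We handle them by marking.

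*A digraph for the distant items.* Apply Lemma 14 to each walk and take the seven translates $\tilde t+j\lambda$ with $|j|\le3$. A selected period still has length at least $\lambda$, so its translates cover all of its original days. In case C it has length at most $h=\lfloor u_w/2\rfloor$.

We turn these walks into paths, and let $H$ be their union. There is a vertex $(i,t_i)$ for every endpoint. A period that is not selected becomes a single arc with its load and regret. A selected period $(s,t]$ with index $i$ passes through additional vertices called *sites*. Each site has an interval of days as its *core*.

- In cases A and B, the period passes through one site $(i,s,t)$ with core $(s,t]$. Its load and regret are charged to the arc entering this site.
- In case C, put $\omega=\lfloor s/h\rfloor$. The period passes in increasing order through the sites $(i,\omega,x)$ with core $(x,x+\lambda]$. Here $x$ ranges over the integers in $[s,t-\lambda]$ that belong to a residue class from Lemma 14 for index $i-1$ or $i$. An arc from $x$ to $x'$ is charged the excess $x'-x$, and the first arc is charged the deficit $u_w$. These charges determine load and regret, since the regret of the period is its excess, its deficit or zero, depending only on our choices.

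In case C, every way through the sites with given $i$ and $\omega$ describes a period of length at least $l_w$ inside $(\omega h,(\omega+2)h]$. It thus respects the local bounds. Its excess is charged exactly, and its deficit is overestimated by a factor of at most 2 on the given walks.

In all cases, the cores along a selected period cover that period. By Lemma 14, each item lies in the cores of only $O(1)$ sites. Assign each distant late item to the most frequently visited of these sites. It suffices to thin the visits to the assigned sites.

*Applying Proposition 8.* Give a site with index $i$ and core starting at $x$ the lag $t_{i-1}^+-x$. If regret means fall, reverse all arcs. Whenever $u$ precedes $v$ on a path of $H$ with regret $\rho$,
$$\operatorname{lag}(v)\le\operatorname{lag}(u)+\rho+2\mu. \tag{7}$$
Indeed, over complete periods the lag grows by at most the regret. If $\mu=u_w$, two vertices of one period differ in lag by at most $\mu$. If $\mu=l_w$, the lag along a selected period changes by exactly the charged excess. These observations also show that the lag of a site is at least the smallest lag of its walk minus $\mu$.

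Put $\sigma(v)=15+\operatorname{lag}(v)/\mu$, and measure regret in units of $\mu$. A walk with smallest lag $\delta^*\ge0$ before alignment has lags at least $\delta^*-6\lambda$ after alignment and translation. Its true regret is at most $\delta^*+8\lambda$. Hence $\sigma(v)\ge8$, and the charged regret is at most $2\mu\sigma(v)$ at each of its vertices. Together with (7), this gives conditions 2 and 3 of Proposition 8.

The charged load is at most 32. Since $\delta^*\le\Delta$, condition 1 holds with $L=O(\log R)$. We obtain $O(|F|\log\log R/q)$ paths that visit the assigned sites often enough.

*From paths to plans.* Consider one of these paths, with regret $\rho$, and an assigned site $v$ on it. Then $\operatorname{lag}(v)\ge15\mu$. By Proposition 8 and (7),
$$32\rho\le\operatorname{lag}(v)+\rho+17\mu,$$
so $\rho\le\operatorname{lag}(v)/14$. Applying (7) again shows that every vertex before $v$ has lag at least $\rho$.

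The periods strictly between the first and last indices with an assigned site therefore form a piece that satisfies Lemma 13. At each of those two indices, the cores on the path lie in an interval of length at most $4\ell_{\max}$, which Lemma 12 handles. Thus $O(1)$ plans cover all items assigned to sites on the path. ∎

## 6 Optimizing the number of workers

We now remove the restriction to one type and prove the main result.

**Theorem 15.** For the Minimum Workforce DODOSP, one can compute in polynomial time a feasible family of size $O(\log\log R)\cdot\mathrm{LP}$, given as a list of plans with multiplicities. In particular, the problem has an $O(\log\log D)$-approximation algorithm.

We first construct a $q$-thinning of size $O(|F|\log\log R/q)$ for an arbitrary family $F$.

For a plan and a kind $\kappa$, define the *base length* $\beta_\kappa$ to be $l_\kappa$ if $e_\kappa\le\bar e_\kappa$, and $u_\kappa$ otherwise. The smaller of the two resources is then the total deviation of the periods of kind $\kappa$ from $\beta_\kappa$. We call it the *near* resource and the other one the *far* resource. The far resource is at least $c_\kappa/2$ times the number of these periods. Put $p=\beta_w+\beta_o$, and call the kind *wide* if its near resource is at least $32p$.

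By splitting into a constant number of groups, we may assume that all members of $F$ agree in:

- the kinds of their first and last periods,
- their base lengths and their wide kinds,
- their numbers of work periods and of work days modulo 4,
- whether they have more than 64 periods.

Whenever we apply Proposition 9 to a family, we first lower $U_w$ and $U_o$ to the largest totals that occur in it.

**Lemma 16.** If the members of $F$ have at most 64 periods or no wide kind, a $q$-thinning of size $O(|F|\log\log R/q)$ can be computed in polynomial time.

*Proof.* In the first case there are $O(1)$ types and indices, and every item is confined.

In the second case, each member satisfies
$$|t_i-ip/2|\le65p \tag{8}$$
for all $i$. Within one type, the near resources are affine in the number of work days. Thus (8) holds for all plans of that type under the lowered global bounds. It follows that only $O(1)$ types occur, that each day is covered through only $O(1)$ indices, and that every item is confined.

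In both cases, splitting and Proposition 9 finish the proof. ∎

From now on, the members have more than 64 periods and a wide kind. Let $\kappa^*$ be a wide kind with largest $c_\kappa$, and put $c=c_{\kappa^*}$ and $m=\lceil p/c\rceil$.

Every member has at least $32m$ periods of each kind. This is immediate for $m=1$. For $m\ge2$, we have $mc<2p$, and the two resources of kind $\kappa^*$ sum to at least $64p$. So this kind has more than $32m$ periods.

Let $T$ be the shortest duration of the first $32m$ or the last $32m$ periods of any member.

**Lemma 17.** One can compute in polynomial time $O(|F|\log\log R/q)$ plans that satisfy the thinning condition on all days $d\le T$ and $d>D-T$.

*Proof.* By symmetry, consider the days $d\le T$. They lie in the first $32m$ periods of every member. If $m=1$, mark the work periods among these.

Let $m\ge2$. Choose a member $P_0$ that maximizes the near resource of the kind that is not wide, or any member if both kinds are wide. The first $32m$ periods of any member use no more of any resource than all of $P_0$:

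- For a far resource, they use at most $16mc_\kappa$.
- For the near resource of a wide kind, they use at most $16mc<32p$.
- For the remaining near resource, the claim holds by the choice of $P_0$.

We can therefore complete these periods to a plan with the type and the number of work days of $P_0$. Do this for every member. All plans with this type and number of work days satisfy (8) for $i\le32m$. Proposition 9 applies as in Lemma 16. ∎

**Lemma 18.** One can compute in polynomial time $O(|F|/q)$ plans that satisfy the thinning condition on all days in $(T,D-T]$.

*Proof.* For each of the four resources, choose a member that maximizes it. Average their numbers of work periods, off periods and work days. By the grouping, the averages are integers. The resources are affine in these numbers, so there is a plan $P^*$ with the averaged values and the same first kind.

Each resource of $P^*$ is at least a quarter of that of any member. It also has at least $32m$ periods of each kind, and its near resource of kind $\kappa^*$ is at least $32p$.

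**Claim.** Let $Q$ be a sequence of consecutive periods inside $(T,D-T]$ that respects the local bounds and uses at most half of each resource of $P^*$. Then $Q$ is part of a plan.

*Proof of Claim.* We complete $Q$ to a plan with the type and resources of $P^*$. The sequence $Q$ contains at most half as many periods of kind $\kappa^*$ as $P^*$, so at least $32m-1$ periods remain to be placed. They have at least $16p$ of the near resource of kind $\kappa^*$ and at least $8mc_\kappa$ of each far resource.

Suppose that $i$ of them are placed before $Q$ and $j$ after it. The sum $i+j$ and both parities are fixed. The possible starting times of $Q$ form a nonempty interval $I_i$ of integers.

If $i\ge2m$ and $j-2\ge2m$, then $I_i$ meets $I_{i+2}$. To see this, set aside one work period and one off period of base length. Distribute the others as $i$ before $Q$ and $j-2$ after it. Each side has at least $m$ periods of kind $\kappa^*$. Both remaining resources of this kind are at least $p$, and $mc\ge p$. The possible durations before $Q$ therefore form an interval $J$ of length at least $p$. Placing the reserved pair after or before $Q$ shows that $J\subseteq I_i$ and $J+p\subseteq I_{i+2}$.

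Hence the union of the $I_i$ with $i,j\ge2m$ is an interval. For the smallest such $i$, at most $2m$ periods of each kind precede $Q$. For every member $P$, the remaining deficit of kind $\kappa$ is at least $\bar e_\kappa(P)/8$. So the duration before $Q$ can be made at most
$$\sum_\kappa\max\{2ml_\kappa,\ 2mu_\kappa-\bar e_\kappa(P)/8\}.$$
Any $32m$ consecutive periods of $P$ last at least eight times as long. Choosing $P$ as in the definition of $T$ shows that $Q$ can start by time $T$. Symmetrically, it can end at time $D-T$ or later. Its given position is thus attainable. ∎

If $|F|<q$, there is nothing to do. Otherwise repeat members until $N=|F|$ is a multiple of $q$, which at most doubles the size. Let $s_1\le s_2\le\dots$ be the starts and $t_1\le t_2\le\dots$ the ends of all work periods in $F$.

We use the following result of Nießen and Paschmanns (2024, Algorithm 2, Lemma 22 and Proposition 23). Giving the work period $(s_j,t_j]$ to worker $j$ modulo $N$ produces a schedule that respects all local bounds.

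This schedule has the same daily coverage as $F$, and the workers on duty form a cyclic interval on each day. Every residue class of workers modulo $q$ therefore covers day $d$ at least $\lfloor F(d)/q\rfloor$ times.

Each new work period lies inside an original one. Indeed, at least $j$ original periods start by time $s_j$, and at most $j-1$ end before $t_j$.

The numbers of work periods, off periods and work days are unchanged in total, and so are the four resources. Give each period the cost obtained by dividing its resources by those of $P^*$ and adding the results. A resource that is zero for $P^*$ is unused and can be ignored. The total cost is at most $16N$, so some residue class has cost at most $16N/q$.

For the $N/q$ workers of this class, cut the periods inside $(T,D-T]$ with $\varepsilon=1/2$. By the claim, each resulting run is part of a plan. There remain $O(N/q)$ work periods that were deleted or that cross time $T$ or $D-T$. Each is covered by one member of $F$. ∎

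*Proof of Theorem 15.* Plans are the source-sink paths of an acyclic digraph whose vertices record the time, the kind of the next period and the number of work days so far (cf. Nießen & Paschmanns, 2024, Lemma 5). The relaxation is thus a linear program of polynomial size in flow variables. Solve it and decompose the flow. This gives an optimal solution $x$ whose support has polynomial size $q$.

Take $\lfloor x_P\rfloor$ copies of every plan $P$. Let $F$ contain $\lceil q(x_P-\lfloor x_P\rfloor)\rceil$ copies of $P$. Then $|F|\le q^2$ and $|F|\le q(\mathrm{LP}+1)$, and $F$ covers every remaining request at least $q$ times.

Lemmas 16–18 give a $q$-thinning of $F$, which covers the remaining requests. Its size is $O(\log\log R)\cdot(\mathrm{LP}+1)$. Since $\mathrm{LP}\ge1$, the theorem follows. ∎

## 7 Summary

For the DODOSP with requests bounded only from below, the set-covering relaxation has worst-case integrality gap $\Theta(\log\log D)$. The upper bound is achieved in polynomial time for arbitrary local and global bounds, and it depends only on the ratio $(u_w+u_o)/l_w$. The lower bound already holds when $l_o$, $u_o$ and $U_w$ are the only nontrivial bounds.

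These results concern the worst case. We have not optimized the constants, and the instances in Section 3 have very long off periods. Theorem 4 also limits only guarantees measured against this relaxation; it is not a hardness result.

It remains open whether a stronger relaxation or a different method achieves a constant factor. It would also be interesting to determine the gap for cyclic schedules and for workers with predetermined days off. Both variants restrict the rearrangement of periods on which Sections 5 and 6 rely.
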